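# Segmenting Intersecting Subspaces by Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank representation (LRR) builds a graph from the data and passes it to Normalized Cuts. Its guarantee assumes independent subspaces, for which the graph is block-diagonal. We ask how much of two subspaces must lie outside their intersection for the Normalized Cuts eigenvector to still separate them. For Gaussian samples in fixed dimension, the answer is five dimensions, whatever the angles and the sampling proportions. Let $m$ be the codimension of the intersection in the larger subspace. If the intersection has dimension at least two, the eigenvector separates all $n$ samples with probability tending to one if and only if $m\ge5$. For $m\le3$, its best cut makes a number of errors of order $n^{1-m/4}$. If the intersection is a line, the threshold is three instead of five. We also prove exact segmentation for several subspaces of equal dimension with a common intersection.

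## 1. Introduction

Data in vision and learning are often modeled by a union of subspaces, and *subspace segmentation* is the task of assigning each sample to its subspace. The LRR algorithm of Liu, Lin & Yu (2010) solves

$$\min_Z\|Z\|_*\quad\text{s.t.}\quad X=XZ,\tag{1}$$

forms the affinities $W_{jl}=|Z^*_{jl}|+|Z^*_{lj}|$, and applies Normalized Cuts (NCut) (Shi & Malik, 2000). For independent subspaces $Z^*$ is block-diagonal, so the last step has little to do. The authors suggest that spectral clustering may compensate when the block structure fails. We determine how far it compensates when the subspaces intersect.

**Previous Work.** The relevant results fall into three groups.

The first concerns $Z^*$ itself. The unique solution of (1) is the orthogonal projector onto the row space of $X$ (Wei & Lin, 2011; Liu et al., 2013), which is the shape interaction matrix of Costeira & Kanade (1998). Wang, Xu & Leng (2013) obtain block structure for dependent subspaces by adding an $\ell_1$ penalty. The closest work to ours is Rahmani (2022), who studies $|Z^*|$ for subspaces with a common intersection. He gives conditions under which every column favors its own cluster, and notes that they do not imply a correct clustering. For Gaussian data they require $m\gtrsim\log n$.

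The second group treats other graphs under conditions on the principal angles (Soltanolkotabi & Candès, 2012; Heckel & Bölcskei, 2015). Li & Gu (2019) analyze the spectral step on a thresholded inner-product graph with many false edges. They bound the fraction of errors for two $d$-dimensional subspaces, under an angle condition that forces $m\gtrsim d^{3/4}(\log n)^{1/4}$. These guarantees, like Rahmani's, are finite-sample statements, whereas we fix the dimensions and let $n$ grow.

Third, algebraic methods can segment clean intersecting subspaces (Vidal, Ma & Sastry, 2005). The problem is therefore known to be solvable, and our question concerns what LRR does with it.

**Our Contributions.** We study the eigenvector directly, without comparing $W$ with a block-diagonal matrix.

- For any two non-nested subspaces, even two nearly coincident hyperplanes, the NCut eigenvector orders all but a vanishing fraction of the samples correctly.
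- We find the exact order of the number of errors, and a necessary and sufficient condition for there to be none.
- For equally sampled subspaces of equal dimension that are independent modulo a common intersection, $m\ge5$ suffices for exact segmentation by $k$-means.

The proofs draw on monotone Markov kernels (Karlin, 1968; Keilson & Kester, 1977), spherical harmonics (Groemer, 1996), and the operator view of spectral clustering (von Luxburg, Belkin & Bousquet, 2008).

## 2. Problem Formulation

Let $\mathcal S_1,\dots,\mathcal S_k$ be fixed subspaces of dimensions $d_i$, and let $w_i>0$ be fixed with $\sum_iw_i=1$.

**Assumption 1.** There are $n_i=w_in+O(1)$ independent standard Gaussian samples from $\mathcal S_i$. This is the clean model in the synthetic experiment of Liu, Lin & Yu (2010), with arbitrary proportions.

**Assumption 2.** A subspace $\mathcal S_0$ of dimension $s\ge1$ is properly contained in every $\mathcal S_i$, and the quotients $\mathcal S_i/\mathcal S_0$ are independent. We write $m_i=d_i-s$.

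For $k=2$, Assumption 2 says only that the subspaces are neither independent nor nested.

NCut solves $Wf=\theta\,\mathrm{diag}(W\mathbf 1)f$. The *Fiedler vector* is the eigenvector of the second largest $\theta$. A *threshold cut* splits the samples according to whether their entries exceed some number. For $k=2$, let $\mathrm{err}_n$ be the least number of samples misassigned by a threshold cut.

**Problem 2.1** *Determine when $\mathrm{err}_n=0$ with probability tending to one, and how large $\mathrm{err}_n$ is otherwise.*

## 3. Intersecting Subspaces via LRR

### 3.1. The Limiting Graph

Take an orthogonal decomposition $\mathbb R^r=L_0\oplus P_1\oplus\dots\oplus P_k$ with $\dim L_0=s$ and $\dim P_i=m_i$, and put $L_i=L_0\oplus P_i$. A sample of $\mathcal S_i$ has standard Gaussian coordinates $(u,p)$ in $\mathcal S_0$ and $\mathcal S_i\cap\mathcal S_0^\perp$. Represent it by

$$y=u+p/\sqrt{w_i}\in L_i .$$

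Let $\mu_i$ be the law of $y$, let $\mu=\sum_iw_i\mu_i$, and let $\mu_n$ be the empirical measure. Then $\int yy^t\,d\mu=I$.

The samples are the images of the vectors $y_j$ under one injective linear map, which does not change the row space. Hence

$$nZ^*_{jl}=y_j^tM_ny_l,\qquad M_n=\Big(\int yy^t\,d\mu_n\Big)^{-1}=I+O_P(n^{-1/2}).$$

In particular, the law of $W$ does not depend on the nonzero principal angles.

Our results also cover the robust LRR program, which minimizes $\|Z\|_*+\lambda\|E\|_{2,1}$ subject to $X=XZ+E$. Multiplying the constraint by the pseudoinverse $X^+$ gives $r\le\|Z\|_*+\|X^+\|\,\|E\|_{2,1}$, while $(Z^*,0)$ has value $r$. So every minimizer has $E=0$ once $\|X^+\|<\lambda$. For fixed $\lambda>0$ this holds with probability tending to one.

We identify even functions on $\Omega=\{y\in\bigcup_iL_i:|y|=1\}$ with their extensions that are homogeneous of degree zero. Define

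$$Kf(y)=\sqrt{\pi/2}\int|\langle y,y'\rangle|f(y')\,d\mu(y'),\qquad\Delta=K1,\qquad Tf=Kf/\Delta .$$

Define $K_n,\Delta_n,T_n$ in the same way from $|y^tM_ny'|$ and $\mu_n$. The NCut eigenvectors with nonzero eigenvalue are the restrictions of the eigenfunctions of $T_n$ to the samples.

The operator $T$ is compact and self-adjoint for $\langle f,f'\rangle_\Delta=\int ff'\Delta\,d\mu$, and its range consists of Lipschitz functions on $\Omega$. Its kernel is positive almost everywhere, so its largest eigenvalue $1$ is simple.

Write $a=|u|$ and $b=|p|$. For $k=2$, the *signed slope* of a point is $\zeta=b/a$ on $L_1$ and $\zeta=-b/a$ on $L_2$. Its sign is the true label.

### 3.2. The Main Result

**Theorem 3.1** *Let $k=2$ and $m=\max(m_1,m_2)$. Put $m_*=4$ if $s\ge2$, and $m_*=2$ if $s=1$. Under Assumptions 1 and 2, as $n\to\infty$:*

*(a) If $m>m_*$, then $\mathbb P(\mathrm{err}_n=0)\to1$.*

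*(b) If $m=m_*$, then $\mathrm{err}_n=O_P(1)$ and $\liminf\mathbb P(\mathrm{err}_n>0)>0$.*

*(c) If $m<m_*$, then $\mathrm{err}_n/n^{1-m/m_*}$ is bounded away from $0$ and $\infty$ in probability.*

We use three lemmas, proved in the appendix. The first identifies the limit of the Fiedler vector.

**Lemma 3.1** *For $k=2$, the second largest eigenvalue $\theta$ of $T$ is positive and simple. Up to sign, its eigenfunction $\varphi$ is a continuous, strictly increasing function of $\zeta\in[-\infty,\infty]$. If $\varphi_0$ is its value at $\zeta=0$, then*

$$|\varphi-\varphi_0|\asymp\min(\zeta^2,1).$$

The second bounds the sampling error.

**Lemma 3.2** *For any $k$, suppose that the second largest eigenvalue $\theta$ of $T$ is positive, with eigenspace $\mathcal E$. Then the $\dim\mathcal E$ largest eigenvalues of $T_n$ after $1$ are $\theta+O_P(n^{-1/2})$. Each corresponding eigenfunction of sup norm one is within $O_P(n^{-1/2})$, in sup norm, of its projection onto $\mathcal E$.*

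For $k=2$, let $f_n$ be the second eigenfunction of $T_n$, scaled so that its projection is $\varphi$. Put $\delta_n=f_n-\varphi$, and fix a unit vector $e\in L_0$. The third lemma shows that $\delta_n$ really does fluctuate near the intersection.

**Lemma 3.3** *For $h\perp e$ with $|h|\le1$ and $e+h\in L_1\cup L_2$,*

$$\sqrt n\,\big(\delta_n(e+h)-\delta_n(e)\big)=\langle\nu_n,h\rangle+|h|R_n(h).$$

*Here $\sup|R_n|=O_P(1)$, and for every $\varepsilon>0$,*

$$\lim_{\eta\to0}\limsup_n\mathbb P\Big(\sup_{|h|\le\eta}|R_n(h)|>\varepsilon\Big)=0 .$$

*The vectors $\nu_n\in e^\perp$ converge in law to a centered Gaussian vector $\nu$, and $\mathrm{Var}\langle\nu,v\rangle>0$ for every nonzero $v\perp e$ in $L_0\cup P_1\cup P_2$.*

*These statements and Lemma 3.2 remain true, uniformly and with the same limit law, if the direction of $(u,p)$ is changed arbitrarily for one sample of each subspace.*

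**Proof** (of Theorem 3.1). We may assume $m_1=m$.

*Upper bounds.* Let $s\ge2$, and cut at $\varphi_0+\|\delta_n\|_\infty$. By Lemma 3.1, no sample of $\mathcal S_2$ is misassigned. A sample of $\mathcal S_1$ is misassigned only if $\varphi-\varphi_0\le2\|\delta_n\|_\infty$, which forces $\zeta=O_P(n^{-1/4})$.

Let $s=1$, so that $|h|\asymp|\zeta|$ at the point $e+h$. By Lemmas 3.1 and 3.3, there are $c>0$ and $C_n=O_P(1)$ such that, for $|h|\le1$,

$$f_n(e+h)-f_n(e)\ge c|h|^2-C_n|h|/\sqrt n\qquad\text{on }L_1,$$

$$f_n(e+h)-f_n(e)\le-c|h|^2+C_n|h|/\sqrt n\le C_n^2/(4cn)\qquad\text{on }L_2 .$$

Cut at $f_n(e)+C_n^2/(4cn)$. Among multiples of these points, errors occur only on $L_1$ with $|h|\le2C_n/(c\sqrt n)$. All other samples have $|\zeta|$ bounded below, so by Lemma 3.2 they are correct with probability tending to one.

In both cases the errors are confined to samples of $\mathcal S_1$ with $\zeta=O_P(n^{-1/m_*})$. Since $\mu_1(\zeta\le x)=O(x^m)$, Markov's inequality gives (a) and the upper bounds in (b) and (c).

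*Lower bounds.* With probability tending to one, the samples with $\zeta\ge1$ lie above those with $\zeta\le-1$. A cut that labels its upper side $\mathcal S_2$ then makes order $n$ errors. So we consider only cuts that label the upper side $\mathcal S_1$.

Fix a small $\eta>0$.

- If $s\ge2$, let $\eta_n=\eta$, and let $v_1=v_2$ be a unit vector in $L_0\cap e^\perp$.
- If $s=1$, let $\eta_n=\eta/\sqrt n$, and choose unit vectors $v_i\in P_i$.

For $\sigma=\pm1$, let $\mathcal C_i^\sigma$ be the cone generated by the points $e+h\in L_i$ with

$$h\perp e,\qquad|h-\sigma\eta_nv_i|\le\eta\,\eta_n,\qquad|\mathrm{proj}_{P_i}h|\le\eta\,n^{-1/4}.$$

In both cases $\mu_i(\mathcal C_i^\sigma)\asymp n^{-m_i/m_*}\ge n^{-m/m_*}$. On this cone, Lemmas 3.1 and 3.3 give

$$\Big|\frac{\sqrt n}{\eta_n}\big(f_n-f_n(e)\big)-\sigma\langle\nu_n,v_i\rangle\Big|\le C\eta+\eta|\nu_n|+2\sup_{|h|\le2\eta}|R_n(h)| .$$

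Given $\varepsilon>0$, choose $\eta$ so small that, for large $n$, the right side is less than $\min_i|\langle\nu_n,v_i\rangle|$ with probability at least $1-\varepsilon$. Put $\sigma_1=-\mathrm{sgn}\langle\nu_n,v_1\rangle$ and $\sigma_2=\mathrm{sgn}\langle\nu_n,v_2\rangle$. On that event,

$$f_n<f_n(e)\ \text{ on }\mathcal C_1^{\sigma_1},\qquad f_n>f_n(e)\ \text{ on }\mathcal C_2^{\sigma_2}.\tag{2}$$

Every cut then misassigns all the samples in one of these two cones. If $m<m_*$, each of the four cones holds at least $c\,n^{1-m/m_*}$ samples with probability tending to one. This proves (c).

For (b), take $\varepsilon=1/10$, and fix a value of $(\sigma_1,\sigma_2)$ whose limiting probability is at least $1/4$. Let $N_i$ count the samples of $\mathcal S_i$ in $\mathcal C_i^{\sigma_i}$. These are independent binomials with means bounded below, so $N_1N_2/(\mathbb EN_1\,\mathbb EN_2)$ has bounded second moment.

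The law $\tilde{\mathbb P}$ with this density is obtained by conditioning one randomly chosen sample of each subspace to lie in its cone. The conditioning changes only their directions. By the last part of Lemma 3.3, (2) holds for our fixed signs with $\tilde{\mathbb P}$-probability at least $1/4-1/10-o(1)$. Both cones are occupied under $\tilde{\mathbb P}$, so $\liminf\tilde{\mathbb P}(\mathrm{err}_n>0)>0$. The Cauchy–Schwarz inequality transfers this to $\mathbb P$. ■

### 3.3. Choosing the Cut

The best cut is defined using the labels, but simple rules match it. When $n_1=n_2$, the median cut, one of the rules of Shi & Malik (2000), makes at most $2\,\mathrm{err}_n$ errors. Indeed, it is at most $\mathrm{err}_n$ positions from the best cut. So the conclusions of Theorem 3.1 hold for it too.

When the proportions are unknown, choose the threshold cut $(A,A^c)$ that minimizes

$$|A|\,\mathrm{rank}(X_A)+|A^c|\,\mathrm{rank}(X_{A^c}).$$

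Almost surely, all but boundedly many samples of $\mathcal S_i$ contribute at least $d_i$ to this score. In any wrong partition, some part holds at least half the samples of some $\mathcal S_i$ together with a foreign sample. This adds at least $n_i/2$. So for large $n$ the rule returns the true partition whenever $\mathrm{err}_n=0$.

### 3.4. Several Subspaces

For general $k$, take the NCut eigenvectors $2,\dots,k$, orthonormal for $\mathrm{diag}(W\mathbf1)$, as the columns of a matrix. Normalize its rows and take an optimal $k$-means partition. For $k=2$ this is the cut at zero.

**Theorem 3.2** *Under Assumptions 1 and 2, let $m_i=m$ and $w_i=1/k$ for all $i$. This procedure misassigns $o_P(n)$ samples. If $m\ge5$, it misassigns none with probability tending to one.*

The role of Lemma 3.1 is taken by the following lemma.

**Lemma 3.4** *In this setting, the second largest eigenvalue of $T$ is positive. Its eigenspace consists of the functions equal to $c_i\chi(b/a)$ on $L_i$ with $\sum_ic_i=0$, for one function $\chi$ satisfying $\chi(z)\ge c\min(z^2,1)$ with $c>0$.*

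**Proof** (of Theorem 3.2). By Lemmas 3.2 and 3.4, after a common rescaling, the row of a sample of $\mathcal S_i$ is $\chi(b/a)v_{i,n}+O_P(n^{-1/2})$, uniformly. The empirical inner products converge to $\langle\cdot,\cdot\rangle_\Delta$. So the Gram matrix of the vectors $v_{i,n}$ converges to that of a regular simplex centered at the origin.

Hence all but $o_P(n)$ normalized rows are within $o_P(1)$ of their own vertex $v_{i,n}/|v_{i,n}|$. If $m\ge5$, this holds for all rows, because the expected number of samples with $b/a\le Cn^{-1/4}$ tends to zero for every $C$.

The true partition has $k$-means cost $o_P(n)$. An optimal solution therefore has a center within $o_P(1)$ of each vertex. It assigns each row to a nearest center, which proves both claims. ■

## 4. Examples

Table 1 lists some consequences of Theorem 3.1.

*Table 1. Errors of the best threshold cut, at any nonzero principal angles.*

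| Dimensions | Intersection | Order of $\mathrm{err}_n$ |
|---|---|---|
| 2 and 2 | 1 | $n^{1/2}$ |
| 4 and 4 | 1 | $0$ |
| 4 and 4 | 2 | $n^{1/2}$ |
| 1000 and 1000 | 999 | $n^{3/4}$ |
| 1000 and 1000 | 996 | bounded; nonzero with probability bounded below |
| 1000 and 1000 | 995 | $0$ |

In the last row, $W$ is very far from block-diagonal. By (3) below, a sample has limiting degree at most $a+b^2/a$, of which $a/2$ goes to the other subspace. Since $\mathbb E(b^2/a)=m\,\mathbb Ea/(s-1)$, more than 49.7% of the total affinity joins different subspaces in the limit. The segmentation is nevertheless exact.

## 5. Conclusion and Future Work

The LRR graph can determine the segmentation without any block structure. For two intersecting subspaces, its Fiedler vector sorts the samples by their signed slope from the intersection. The signal is quadratic in this slope and the sampling error is of order $n^{-1/2}$, which produces the threshold of five dimensions. When the intersection is a line, the leading error there is a constant that the cut can absorb, and three dimensions suffice. Several questions remain:

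- Our constants depend on the dimensions and the proportions. Explicit sample sizes are not known.
- The data are clean and isotropic within each subspace. Noise and anisotropy are not covered.
- We have not analyzed the threshold that minimizes the NCut value, or general arrangements of three or more subspaces.

## Appendix

We use two standard facts.

- *Chebyshev's inequality.* Two nondecreasing functions of a real random variable have nonnegative covariance. It is positive if neither is almost surely constant.
- *Schur's test.* Let $S$ be compact and self-adjoint with nonnegative kernel. If $Sg\le cg$ for some bounded $g$ that is positive almost everywhere, then $\|S\|\le c$. If the inequality is strict almost everywhere, then $\|S\|<c$.

On $L_i$ we abbreviate $w=w_i$, $m=m_i$, $d=d_i$ and $\rho=(w^2a^2+b^2)^{1/2}$. Write

$$\langle y,y'\rangle=\alpha t+\gamma t' .$$

Here $\alpha=aa'$, and $\gamma=bb'/w$ if the points lie in the same $L_i$, with $\gamma=0$ otherwise. The cosines $t$ (between $u,u'$) and $t'$ (between $p,p'$) are symmetric, and independent of each other and of the norms.

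Call a function *radial* if on each $L_i$ it depends only on $b/a$. Averaging $|\alpha t+\gamma t'|$ over signs gives $\max(\alpha|t|,\gamma|t'|)$. So for radial $f$,

$$Kf=Bf+a\,\ell(f),\qquad\ell(f)=\frac{\int af\,d\mu}{\int a\,d\mu},$$

where $B$ has kernel $\sqrt{\pi/2}\;\mathbb E(\gamma|t'|-\alpha|t|)_+$ and acts on each $L_i$ separately. Gaussian integration gives

$$\Delta=\rho+(1-w)a=a+B1,\qquad B1=\rho-wa=\frac{b^2}{\rho+wa}.\tag{3}$$

Let $\beta_i$ be the largest eigenvalue of $B/\Delta$ on radial functions on $L_i$.

### Proof (of Lemma 3.1)

*Step 1: the leading radial eigenfunction is monotone.* Put $\Lambda_i(x)=\mathbb E\max(|t|,x|t'|/w_i)$. Up to a constant and the factor $aa'$, the radial kernel of $K$ is

$$\kappa(\zeta,\zeta')=\begin{cases}\Lambda_i(\zeta\zeta')&\text{if both points lie in }L_i,\\ \mathbb E|t|=\Lambda_i(0)&\text{if }\zeta\zeta'\le0.\end{cases}$$

By Hölder's inequality, $\log\Lambda_i(x)$ is convex in $\log x$. Also $\Lambda_i$ is nondecreasing and grows linearly.

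For $0\le\zeta_1<\zeta_2$, the ratio $\kappa(\zeta_2,\cdot)/\kappa(\zeta_1,\cdot)$ is therefore nondecreasing and nonconstant on $\mathbb R$. The same holds for $\zeta_1<\zeta_2\le0$ by symmetry, and for $\zeta_1<0<\zeta_2$ by multiplying two ratios. By Chebyshev's inequality, $T$ maps bounded, nonconstant, nondecreasing functions of $\zeta$ to strictly increasing ones.

Let $\theta$ be the largest eigenvalue of $T$ on radial functions of $\Delta$-mean zero. Testing with an increasing function shows that $\theta>0$. Let $f$ be any radial eigenfunction for $\theta$. It is Lipschitz on $\Omega$, so it has bounded variation in $\zeta$. It is $C^1$ for finite $\zeta\neq0$, by differentiation under the integral.

Let $f^\sharp(\zeta)$ be the total variation of $f$ on $[-\infty,\zeta]$, minus its $\Delta$-mean. Both $f^\sharp\pm f$ are nondecreasing. Hence so are $Tf^\sharp\pm\theta f$, and therefore so is $Tf^\sharp-\theta f^\sharp$. Chebyshev's inequality gives

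$$\langle Tf^\sharp-\theta f^\sharp,f^\sharp\rangle_\Delta\ge0 .$$

Thus $f^\sharp$ maximizes the Rayleigh quotient and is itself an eigenfunction. Each of $f^\sharp\pm f$ is then zero or strictly increasing. But $f$ is monotone on some interval, and there one of them is constant. So $f=\pm f^\sharp$ is strictly monotone.

Two strictly monotone functions of mean zero cannot be orthogonal. Hence $\theta$ is simple among radial functions. Let $\varphi$ be its increasing eigenfunction.

*Step 2: growth away from the intersection.* Put $g=\varphi-\varphi_0$. At $\zeta=0$ the eigenvalue equation reads $\ell(\varphi)=\theta\varphi_0$. Using $a=\Delta-B1$, we get

$$\theta\Delta g=Bg-\ell(g)B1.\tag{4}$$

Write $\ell(g)=w_1\ell_1+w_2\ell_2$, where $\ell_i=\int ag\,d\mu_i/\int a\,d\mu_i$. Then $\ell_1>0>\ell_2$.

On $L_1$, the kernel of $B$ relative to $a'\,d\mu_1$ is nondecreasing in $\zeta'$. Chebyshev's inequality gives $Bg\ge\ell_1B1$, and so $\ell(g)B1<w_1Bg$ when $b>0$. With the symmetric argument on $L_2$, we obtain

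$$\theta\Delta|g|>(1-w_i)B|g|\ge(1-w_i)|\ell_i|\,B1\qquad\text{on }L_i\setminus L_0.\tag{5}$$

By (3), (4) and (5), $|g|\asymp B1/\Delta\asymp\min(\zeta^2,1)$.

Moreover, (4) gives $\theta\Delta|g|\ge B|g|$ on $L_1$ if $\ell(g)\le0$, and on $L_2$ if $\ell(g)\ge0$. By Schur's test,

$$\theta\ge\min(\beta_1,\beta_2).\tag{6}$$

It remains to show that every non-radial eigenvalue is smaller than $\theta$.

*Step 3: lower bounds on $\beta_i$.* We claim that

$$\beta_i>\frac4{3(s+2)},\tag{7}$$

$$(1-w_i)\beta_i>\frac1{s+3}\quad\text{if }w_i\le\tfrac12.\tag{8}$$

For a standard Gaussian $x'\in\mathbb R^d$ and a symmetric matrix $H$,

$$\sqrt{\pi/2}\;\mathbb E\Big[|\langle x,x'\rangle|\frac{x'^tHx'}{|x'|^2}\Big]=\frac{|x|\,\mathrm{tr}H+x^tHx/|x|}{d+1}.\tag{9}$$

Indeed, the weight $|\langle x,x'\rangle|$ turns the squared coordinate along $x$ into a chi-square variable with two degrees of freedom, and leaves the others unchanged.

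Work on the sphere $a^2+b^2=1$, and take $f=b^2$ on $L_i$. Applying (9) at $x=(wu,p)$ and at $x=(wu,0)$ gives

$$Bf=\frac{b^2}{d+1}\Big(\frac m{\rho+wa}+\frac1\rho\Big).$$

The Rayleigh quotient of $f$ therefore yields

$$(d+1)\beta_i\ge\mathbb E_*\Big[\frac m{\rho+wa}+\frac1\rho\Big]\Big/\,\mathbb E_*\Delta,$$

where $\mathbb E_*$ is the uniform law on the sphere weighted by $b^4$. Under it, $b^2$ has a Beta law with mean $(m+4)/(d+4)$. Both $a$ and $\rho$ are concave in $b^2$. By Jensen's inequality,

$$(d+1)\beta_i\ge\frac m{\Gamma_1}+\frac1{\Gamma_2},$$

where

$$\Gamma_1=(\rho+wa)\Delta=b^2+a\rho+wa^2,\qquad\Gamma_2=\rho\Delta=\rho^2+(1-w)a\rho$$

are evaluated at $a^2=s/(d+4)$ and $b^2=(m+4)/(d+4)$.

Since $\rho\le1$, we have $\Gamma_1\le2$ and

$$\Gamma_1+\Gamma_2=1+\rho^2+a\rho+(1-w)a(\rho-a)\le2+a+a(1-a)<3 .$$

Thus $(d+1)\beta_i>(m-1)/2+4/3$. As $d+1=(m-1)+(s+2)$ and $\frac12>\frac4{3(s+2)}$, this gives (7).

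For (8), note that $\Gamma_1/(1-w)$ and $\Gamma_2/(1-w)$ increase with $w$. So it suffices to show, at $w=1/2$, that

$$\frac m{\Gamma_1}+\frac1{\Gamma_2}>\frac{2(s+m+1)}{s+3}.$$

At $w=1/2$ we have $\rho^2+3a^2/4=1$, so $\Gamma_1=(\rho+a/2)^2\le4/3$ by the Cauchy–Schwarz inequality. Also

$$\Gamma_2\le\rho^2+(a^2+\rho^2)/4=9a^2/16+5b^2/4 .$$

If $m\ge2$, the left side is at least $3m/4+4/5>(m+2)/2$, and $(m+2)/2$ is at least the right side. If $m=1$, the left side minus the right side is at least

$$\frac34+\frac{16(s+5)}{9s+100}-\frac{2(s+2)}{s+3}=\frac{19s^2-51s+260}{4(s+3)(9s+100)}>0 .$$

*Step 4: reduction to three kernels.* Expand an even function in products of spherical harmonics of degree $l$ in $u/a$ and degree $j$ in $p/b$, with radial coefficients. Only even $l+j$ occur. By the Funk–Hecke formula, $T$ acts on each coefficient as an operator $T_{lj}$ with kernel $\sqrt{\pi/2}\,K_{lj}/\Delta$, where

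$$K_{lj}=\mathbb E\big[|\alpha t+\gamma t'|\,G_l^s(t)\,G_j^m(t')\big].$$

Here $G_l^s$ is the Gegenbauer polynomial for the sphere of $\mathbb R^s$, normalized so that $|G_l^s|\le G_l^s(1)=1$. In dimension one only the degrees $0$ and $1$ occur. If $j\ge1$, the operator acts on each $L_i$ separately.

For $s\ge2$ and $0\le x\le1$, Rodrigues' formula gives

$$\int_x^1G_l^s(t)(1-t^2)^{\frac{s-3}2}dt=\frac{G_{l-1}^{s+2}(x)(1-x^2)^{\frac{s-1}2}}{s-1}\qquad(l\ge1),$$

$$\int_x^1(t-x)G_l^s(t)(1-t^2)^{\frac{s-3}2}dt=\frac{G_{l-2}^{s+4}(x)(1-x^2)^{\frac{s+1}2}}{s^2-1}\qquad(l\ge2).$$

In absolute value, the first integral is at most its value for $l=1$, and the second is at most its value for $l=2$.

The part of $|\alpha t+\gamma t'|$ that is odd in both variables is

$$\int_0^\infty\mathrm{sgn}(t)\mathbf1_{\alpha|t|>x}\;\mathrm{sgn}(t')\mathbf1_{\gamma|t'|>x}\,dx .$$

The even part is $\alpha|t|+(\gamma|t'|-\alpha|t|)_+=\gamma|t'|+(\alpha|t|-\gamma|t'|)_+$. Consequently:

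- $|K_{lj}|\le K_{11}$ for odd $l$ and $j$;
- $|K_{lj}|\le K_{02}$ for even $l$ and even $j\ge2$;
- $|K_{l0}|\le K_{20}$ for even $l\ge2$.

So it suffices to bound the norms of $T_{20}$, $T_{11}$ and $T_{02}$, whose kernels are nonnegative.

*Step 5: the three norms.* The operator $T_{20}$ occurs only if $s\ge2$. The function $\max(\alpha|t|,\gamma|t'|)/|t|$ is nonincreasing in $|t|$, while $G_2^s(t)=(st^2-1)/(s-1)$ is increasing in $|t|$. Chebyshev's inequality with weight $|t|$ gives

$$K_{20}\le K_{00}\,\frac{\mathbb E[|t|G_2^s(t)]}{\mathbb E|t|}=\frac{K_{00}}{s+1}.$$

Hence $\|T_{20}\|\le\frac1{s+1}\le\frac4{3(s+2)}$, which is less than $\theta$ by (6) and (7).

On the sphere $a^2+b^2=1$ we have $\rho\ge w$, and $\Delta\ge1$ by the triangle inequality. By (9), $T$ multiplies the coordinate product $u_1p_1$, supported on $L_i$, by $w/((d+1)\rho\Delta)$. Schur's test gives $\|T_{11}\|\le1/(s+2)<\theta$.

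The operator $T_{02}$ occurs on $L_i$ only if $m_i\ge2$. The same test with $p_1p_2$ gives the first of the bounds

$$\|T_{02}\|\le\frac1{w_i(s+3)},\qquad\|T_{02}\|<\beta_i.\tag{10}$$

The second holds because $G_2^m(t')<1$ almost surely. Thus the kernel of $T_{02}$ is at most that of $B/\Delta$, and strictly smaller wherever the latter is positive.

If $w_i\ge1/2$, apply (8) to the other subspace. With (10) and (6), this gives $\|T_{02}\|<\min(\beta_1,\beta_2)\le\theta$.

If $w_i<1/2$, we use $|g|$ as the test function. Fix $y$ with $u\neq0$, fix $b'$, and set

$$\Psi(x)=\mathbb E_{u'}\big[(x-w|\langle u,u'\rangle|)_+\,|g(y')|\big].$$

By Step 1, $|g(y')|$ is nonincreasing in $|u'|$, and so is the Gaussian density. Their product therefore gives $|\langle u,u'\rangle|$ a nonincreasing density. So $\Psi''$ is nonincreasing on $(0,\infty)$. Since $\Psi(0)=\Psi'(0)=0$, the ratio $\Psi(x)/x^2$ is nonincreasing too. Chebyshev's inequality with weight $t'^2$ gives

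$$\frac{\mathbb E[\Psi(bb'|t'|)\,G_2^m(t')]}{\mathbb E\,\Psi(bb'|t'|)}\le\frac{\mathbb E[t'^2G_2^m(t')]}{\mathbb E\,t'^2}=\frac2{m+2}\le\frac12 .$$

Integrating over $b'$ and using (5), we get $\Delta T_{02}|g|\le\frac12B|g|<\theta\Delta|g|$ almost everywhere. Schur's test gives $\|T_{02}\|<\theta$. ■

### Proof (of Lemma 3.2)

Take the samples of each subspace from one infinite sequence. Almost surely, for large $n$, the functions $T_nf$ with $\|f\|_\infty\le1$ are uniformly Lipschitz on $\Omega$. By the law of large numbers, $T_nf\to Tf$ uniformly for every continuous $f$.

The unit ball of the Hölder space $C^{1/2}(\Omega)$ is compact in sup norm. Interpolating with the Lipschitz bound shows that $T_n\to T$ in operator norm on $C^{1/2}(\Omega)$. Isolated eigenvalues and their multiplicities are stable under such convergence (Kato, 1995, §IV.3), and all the spectra here are real. So the eigenvalues in question tend to $\theta$.

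Let $(\theta_n,f_n)$ be one of these eigenpairs, with $\|f_n\|_\infty=1$. Write $f_n=\varphi_n+\delta_n$ with $\varphi_n\in\mathcal E$ and $\delta_n\perp\mathcal E$. Then

$$(\theta-T_n)\delta_n+(\theta_n-\theta)f_n=(T_n-T)\varphi_n=:\xi_n.\tag{11}$$

For fixed $f\in\mathcal E$, the class $\{|\langle y,\cdot\rangle|f:|y|\le3\}$ is Lipschitz in a bounded finite-dimensional parameter, so it is Donsker (van der Vaart & Wellner, 1996). Since $M_n-I=O_P(n^{-1/2})$ and $\dim\mathcal E<\infty$, we get $\|\xi_n\|_\infty=O_P(n^{-1/2})$.

Put $\epsilon_n=\|\delta_n\|_\infty+|\theta_n-\theta|$. It suffices to show that $\epsilon_n=O(\|\xi_n\|_\infty)$ almost surely. Otherwise $\|\xi_n\|_\infty/\epsilon_n\to0$ along a subsequence. By (11) and the Lipschitz bound, a further subsequence has

$$f_n\to f\in\mathcal E\setminus\{0\},\qquad\delta_n/\epsilon_n\to\delta\perp\mathcal E,\qquad(\theta_n-\theta)/\epsilon_n\to\tau,$$

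with uniform convergence and $\|\delta\|_\infty+|\tau|=1$. In the limit, $(\theta-T)\delta+\tau f=0$. Pairing with $f$ gives $\tau=0$. Then $\delta\in\mathcal E$, so $\delta=0$, a contradiction. ■

### Proof (of Lemma 3.3)

We drop the factor $\sqrt{\pi/2}$, which cancels in $T$. Let $A_nf(y)=\int|\langle y,y'\rangle|f(y')\,d\mu_n$, and put

$$F_n=A_nf_n/A_n1,\qquad F=K\varphi/\Delta .$$

Then $f_n(y)=F_n(M_ny)/\theta_n$ and $\varphi=F/\theta$. These formulas extend $f_n$ and $\varphi$ to $\mathbb R^r\setminus\{0\}$. We use the gradient

$$\nabla A_nf(y)=\int\mathrm{sgn}\langle y,y'\rangle\,y'f(y')\,d\mu_n,$$

which gives the correct derivative almost everywhere on every segment.

*Step 1: the expansion.* Let $U=\{|y|\le3,\ |u|\ge1/2\}$. Call a sequence of random functions *regular* if its sup norms are $O_P(1)$ and it is asymptotically equicontinuous in probability at $e$. On $U$,

$$\sqrt n\,\nabla(A_nf_n-K\varphi)=\sqrt n\!\int\mathrm{sgn}\langle y,y'\rangle\,y'\varphi\,d(\mu_n-\mu)+\int\mathrm{sgn}\langle y,y'\rangle\,y'\sqrt n\,\delta_n\,d\mu_n .$$

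The first term is regular. Indeed, halfspaces form a VC class, so its integrands form a Donsker class, and they are $L^2(\mu)$-continuous in $y\in U$. The second term is $O_P(1)$ by Lemma 3.2. On $|y-e|\le\eta$, it differs from its value at $e$ by at most

$$2\sqrt n\,\|\delta_n\|_\infty\int|y'|\,\mathbf1_{|\langle e,y'\rangle|\le\eta|y'|}\,d\mu_n,$$

so it is regular too. The same arguments apply to $\sqrt n\,\nabla(A_n1-\Delta)$, and to both differences without the gradient.

The cosine transform of a continuous function is $C^2$ away from the origin, its Hessian being an integral over the equator. Hence $K\varphi$, $\Delta$ and $F$ are $C^2$ on $U$. The quotient rule shows that $\sqrt n\,\nabla(F_n-F)$ is regular. Since $M_n-I$ and $\theta_n-\theta$ are $O_P(n^{-1/2})$, the chain rule shows that $\sqrt n\,\nabla\delta_n$ is regular on $\{e+h:h\perp e,\ |h|\le1\}$.

Let $\nu_n$ be the projection of $\sqrt n\,\nabla\delta_n(e)$ onto $e^\perp$. Integrating along segments gives the expansion and the bounds on $R_n$.

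*Step 2: linearizing $\nu_n$.* Call a random variable *smooth* if it equals $\int I_0\,d(\mu_n-\mu)+o_P(n^{-1/2})$ for a fixed continuous $I_0$ of at most quadratic growth. The entries of $M_n-I$ are smooth.

Fix $v\perp e$, and put $q(y)=\mathrm{sgn}\langle e,y\rangle\,\langle v,y\rangle$. The reflection in $e^\perp$ preserves $\mu$ and $\varphi$, and changes the sign of $q$. So $\int q\,d\mu=\int q\varphi\,d\mu=0$. With homogeneity, this gives $\nabla F(e)=0$. By Step 1,

$$\theta\langle\nu_n,v\rangle/\sqrt n=\partial_vF_n(e)+v^t\nabla^2F(e)(M_n-I)e+o_P(n^{-1/2}).$$

Here $\partial_vF_n(e)=\int q\,(f_n-F_n(e))\,d\mu_n/A_n1(e)$ and $F_n(e)=\theta\varphi_0+O_P(n^{-1/2})$. Therefore

$$\theta\Delta(e)\langle\nu_n,v\rangle/\sqrt n=\int q(\varphi-\theta\varphi_0)\,d(\mu_n-\mu)+\int q\delta_n\,d\mu_n+\text{smooth}.\tag{12}$$

We show that $\int q\delta_n\,d\mu_n$ is smooth. By Lemma 3.1, $\theta-T$ is invertible on functions that are odd under the reflection. Let $\psi$ be such a function with $(\theta-T)\psi=q/\Delta$. It is bounded, since $\theta\psi=q/\Delta+T\psi$, and it is orthogonal to $\varphi$.

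The symmetry of $K_n$ and the equation $K_nf_n=\theta_n\Delta_nf_n$ give

$$\int(\theta_n\Delta_n\psi-K_n\psi)\,\delta_n\,d\mu_n=\int\psi\,(K_n\varphi-\theta_n\Delta_n\varphi)\,d\mu_n .$$

On the left, the bracket tends to $q$ uniformly on $\Omega$. On the right, replacing $\theta_n$ by $\theta$ costs $o_P(n^{-1/2})$, because $\langle\psi,\varphi\rangle_\Delta=0$. Thus $\int q\delta_n\,d\mu_n=V_n(M_n)+o_P(n^{-1/2})$, where

$$V_n(M)=\iint|y^tMy'|\,J(y,y')\,d\mu_n\,d\mu_n,\qquad J(y,y')=\psi(y)\big(\varphi(y')-\theta\varphi(y)\big).$$

With $\epsilon=\|M-I\|$, the error in linearizing $|y^tMy'|$ at $M=I$ is at most

$$2\epsilon|y||y'|\,\mathbf1_{|\langle y,y'\rangle|\le\epsilon|y||y'|}.$$

Orthogonal pairs are $\mu\otimes\mu$-null. So $V_n(M_n)-V_n(I)$ is a fixed linear function of $M_n-I$ plus $o_P(n^{-1/2})$, and is smooth.

In $V_n(I)$, write $\mu_n=\mu+(\mu_n-\mu)$ in both variables. The terms in which $y'$ is integrated against $\mu$ vanish, since $K\varphi=\theta\Delta\varphi$. The doubly centered term is $O_P(1/n)$. What remains is the integral against $\mu_n-\mu$ of the continuous function

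$$y'\mapsto\int|\langle y,y'\rangle|\,J(y,y')\,d\mu(y).$$

Hence $V_n(I)$ is smooth, as required.

*Step 3: the variance.* By (12),

$$\theta\Delta(e)\langle\nu_n,v\rangle=\sqrt n\int I_v\,d(\mu_n-\mu)+o_P(1),\qquad I_v=q(\varphi-\theta\varphi_0)+I_0,$$

with $I_0$ continuous. The central limit theorem gives a centered Gaussian limit with variance $\sum_iw_i\mathrm{Var}_{\mu_i}(I_v)$. Since $v\perp e$ was arbitrary, $\nu_n$ converges in law.

The number $\theta\varphi_0=\ell(\varphi)$ lies strictly between the extreme values of $\varphi$, which are taken on $P_1$ and $P_2$. If $0\ne v\in P_i$, put $y_*=v$. If $0\ne v\in L_0$, put $y_*=p+\varepsilon v$ with $p\in P_1\setminus\{0\}$ and $\varepsilon>0$ small. In both cases

$$y_*\perp e,\qquad\langle v,y_*\rangle\ne0,\qquad\varphi(y_*)\ne\theta\varphi_0 .$$

So, within the $L_i$ containing $y_*$, the function $I_v$ has different limits at $y_*$ from the two sides of $e^\perp$. It is not $\mu_i$-almost surely constant, and the variance is positive.

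Finally, changing the directions of two samples alters each empirical average above by $O_P(1/n)$, uniformly in the change. This affects neither this proof nor that of Lemma 3.2. ■

### Proof (of Lemma 3.4)

All the $\beta_i$ equal one number $\beta$. In the proof of Lemma 3.1, the following did not use $k=2$: inequality (7), Step 4, inequality (10), and the bounds $\|T_{20}\|\le1/(s+1)$ and $\|T_{11}\|\le1/(s+2)$. So all non-radial eigenvalues are less than $\beta$.

With $z=b/a$, the kernel of $B$ on $L_i$ is positive whenever $zz'>w$. Hence $(B/\Delta)^2$ has an almost everywhere positive kernel there. By the Perron–Frobenius theorem, $\beta$ is simple, with a continuous eigenfunction $\chi$ that is positive for $z\in(0,\infty]$.

In particular $\chi\ge c\,\mathbf1_{z\ge1}$. Chebyshev's inequality, as in Step 2, gives $\beta\Delta\chi=B\chi\ge c'B1$. By (3), this is the required lower bound on $\chi$.

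The radial functions split into two invariant parts. The first consists of those whose $k$ profiles sum to zero. There $\ell=0$ and $T=B/\Delta$, so the largest eigenvalue is $\beta$, with the stated eigenspace. Since $1$ is simple, $\beta<1$.

The second part consists of those with the same profile on every $L_i$. On its hyperplane $\ell=0$, the Rayleigh quotient of $T$ equals that of $B/\Delta$. Its supremum is less than $\beta$, because $\beta$ is simple and $\ell(\chi)>0$. By the minimax principle, the only eigenvalue of this part that is at least $\beta$ is $1$. ■

## References

Costeira, J. and Kanade, T. A multibody factorization method for independently moving objects. *IJCV*, 1998.

Groemer, H. *Geometric Applications of Fourier Series and Spherical Harmonics*. 1996.

Heckel, R. and Bölcskei, H. Robust subspace clustering via thresholding. *IEEE Trans. Inform. Theory*, 2015.

Karlin, S. *Total Positivity*. 1968.

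Kato, T. *Perturbation Theory for Linear Operators*. 1995.

Keilson, J. and Kester, A. Monotone matrices and monotone Markov processes. *Stochastic Process. Appl.*, 1977.

Li, G. and Gu, Y. Theory of spectral method for union of subspaces-based random geometry graph. arXiv:1907.10906, 2019.

Liu, G., Lin, Z., and Yu, Y. Robust subspace segmentation by low-rank representation. In *ICML*, 2010.

Liu, G., Lin, Z., Yan, S., Sun, J., Yu, Y., and Ma, Y. Robust recovery of subspace structures by low-rank representation. *TPAMI*, 2013.

Rahmani, M. Provable clustering of a union of linear manifolds using optimal directions. arXiv:2201.02745, 2022.

Shi, J. and Malik, J. Normalized cuts and image segmentation. *TPAMI*, 2000.

Soltanolkotabi, M. and Candès, E. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. 1996.

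Vidal, R., Ma, Y., and Sastry, S. Generalized principal component analysis (GPCA). *TPAMI*, 2005.

von Luxburg, U., Belkin, M., and Bousquet, O. Consistency of spectral clustering. *Ann. Statist.*, 2008.

Wang, Y.-X., Xu, H., and Leng, C. Provable subspace clustering: When LRR meets SSC. In *NIPS*, 2013.

Wei, S. and Lin, Z. Analysis and improvement of low rank representation for subspace segmentation. arXiv:1107.1561, 2011.
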